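\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diam}{\operatorname{diam}}

\title{Active Learning without Negative Updates:\\
Optimal Label Complexity and a Law of the Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

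\begin{document}
\maketitle

\begin{abstract}
An active learner can get worse after paying for a label. \citet{cao} introduced a black-box teacher to counter such negative updates, but their bounds do not exclude them. We call a learner \emph{ordered} if, under every distribution and after every history, the next label does not increase its generalization error in expectation. In other words, its error is always a supermartingale. We determine what this requirement costs. 1) If the best hypothesis beats a blind guess by a fixed margin, then any active learner, used as a black-box teacher, yields an ordered learner with the same label complexity up to constants and an explicit additive term. For every infinite VC class, the result is minimax optimal up to constants in the realizable, Massart, Tsybakov and agnostic settings. In particular, exponential label savings survive. 2) Without the margin, the cost is a law of the iterated logarithm. For every nontrivial VC class, the best worst-case excess error that an ordered learner can maintain at all large $n$ is $\sqrt{\log\log n/(2n)}$, and the constant is exact. Earlier monotone learning algorithms are passive, and they control the error only on average over the sample or with high probability.
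\end{abstract}

\textbf{Keywords:} Active Learning, Black-box Teaching, Monotone Learning, Error Disagreement, Label Complexity.

\section{Introduction}
An active learner chooses which examples to label and revises its hypothesis as the answers arrive. The number of labels needed to reach a given error is by now well understood \citep{hy,hanneke25}. Much less is known about the individual revisions. A good error bound after $n$ labels does not prevent the next label from being expected to do harm.

\citet{cao} start from this difficulty. They describe the updates of hypothesis pruning as possibly negative and disordered, and they bring in a black-box teacher whose disagreement with the learner guides those updates. Their theorems tighten the constants in the bounds for importance weighted active learning (IWAL) \citep{bdl}. The motivating question remains: \emph{can negative updates be eliminated, and how many labels does it cost?}

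A learner that reacts to noisy labels cannot improve on every run, since the labels may mislead it. We ask instead that the next label never be harmful in expectation, whatever the distribution and whatever has been seen so far. We call such a learner ordered. Its expected error decreases with the label budget, even when the budget is chosen by looking at the data. We make three contributions.
\begin{itemize}
\item We give a procedure, the \emph{ladder}, that moves a learner to the hypothesis of an arbitrary teacher through ordered steps. The steps are ordered even if the teacher is wrong.
\item We prove that ordered learners attain the minimax label complexity of active learning, with no logarithmic loss, in all the standard noise models.
\item We locate exactly where order stops being free. It is when the best hypothesis beats a coin flip by less than $\sqrt{\log\log n/(2n)}$.
\end{itemize}

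\textbf{Organization.} Section~\ref{sec:main} states the results and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:bet} builds a single ordered comparison. Section~\ref{sec:teach} turns it into a label-optimal learner. Section~\ref{sec:self} treats a teacher of unknown quality. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app} contains the proofs.

\textbf{Notation.} The distribution $\cD$ is on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. There is a set $\mathcal Z$ of $K\ge2$ predictions and a loss $\ell(z,x,y)\in[0,1]$. A hypothesis $f$ assigns to each $x$ a probability vector $f(\cdot|x)$ on $\mathcal Z$. Its loss, its generalization error, and its error disagreement with $f'$ are
\[
\ell_f(x,y)=\sum_z f(z|x)\ell(z,x,y),\qquad R(f)=\E\,\ell_f(x,y),\qquad
\cL(f,f')=\E_x\max_y|\ell_f(x,y)-\ell_{f'}(x,y)|.
\]
Sums and inequalities of hypotheses are pointwise. The \emph{blind guess} $u$ is uniform on $\mathcal Z$, so $u\ge f/K$ for every $f$.

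The set $\cC$ of allowed hypotheses consists either of all measurable maps or of all constant maps. In \emph{binary classification}, $\mathcal Z=\mathcal Y=\{\pm1\}$, the loss is 0--1, and all maps are allowed. For a finite class $\cH$ with any bounded loss, as in \citet{cao}, we may take $\mathcal Z=\cH$ and constant maps. A hypothesis is then a random draw from $\cH$, and $K=|\cH|$. For a class $\cH\subseteq\cC$, we put $R^*=\inf_{h\in\cH}R(h)$ and $\cE(f)=(R(f)-R^*)_+$. VC classes are assumed to satisfy the usual measurability conditions.

A learner may draw finitely many unlabeled points for free between label requests. It announces $f_0$ at the start and $f_n$ after its $n$th label. The history $\cO_n$ contains all points, labels and internal random choices up to the announcement of $f_n$. The letters $c,C$ denote positive constants, which depend only on their subscripts, if any.

\section{Main Theoretical Results}\label{sec:main}
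\textbf{Main Progress} We find the optimal rates of learners that satisfy
\begin{equation}\label{eq:ordered}
\E[R(f_{n+1})\mid\cO_n]\le R(f_n)\quad\text{almost surely, for every $n$ and every $\cD$.}
\end{equation}

\textbf{Main Assumption} Fix a family $\cP$ of distributions on which $R(u)-R^*\ge\Delta_0>0$. The teacher is any active learner that reaches $\E\,\cE\le\epsilon$ on $\cP$ with $\Lambda(\epsilon)$ labels. These labels are charged to the learner. The assumption affects only the rate, and Eq.~\eqref{eq:ordered} must also hold outside $\cP$.

\textbf{Main Technique} The learner keeps a small weight on the blind guess, which we call its \emph{reserve}. It compares itself with the teacher by a sequence of one-sided tests. During each test, its position tracks the conditional probability that a fair coin would pass. The tests spend the reserve in pieces, which pays for raising the teacher's weight from nearly $0$ to $1$. The cost is governed by
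\begin{equation}\label{eq:psi}
\Psi(\epsilon)=\sup_{\epsilon\le r\le1}\Big(1+\frac{\diam(r)}{r}\Big)^2\log\frac{er}{\epsilon},
\end{equation}
where $\diam(r)$ is the supremum of $\cL(f,f')$ over $\cD\in\cP$ and $f,f'\in\cC$ with $\cE(f),\cE(f')\le r$.

\textbf{Main Theorem 0.1} \emph{There is one learner satisfying Eq.~\eqref{eq:ordered} such that, for all $\epsilon\in(0,1/2]$,}
\[
n\ge C\Big(\Lambda(\epsilon)+\Psi(\epsilon)+\Delta_0^{-2}\log\frac K\epsilon\Big)
\quad\Longrightarrow\quad
\sup_{\cD\in\cP}\E\,\cE(f_n)\le \frac{C\epsilon}{\Delta_0}.
\]

For classification with $R^*\le\nu$, we have $\Psi(\epsilon)=O(\nu^2/\epsilon^2+\log(1/\epsilon))$. Every active learner for an infinite class needs this many labels anyway. The same happens under Massart and Tsybakov noise (Corollary~\ref{cor:minimax}).

\textbf{Without the assumption:} \emph{what if the best hypothesis is barely better than a blind guess?} Then order has a price. Write $\lambda_n=\sqrt{\log\log n/(2n)}$ for $n\ge3$.

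\textbf{Main Theorem 0.2} \emph{In binary classification, every class of VC dimension $1\le d<\infty$ satisfies}
\[
\inf_{\text{learners satisfying \eqref{eq:ordered}}}\ \limsup_{n\to\infty}\ \frac1{\lambda_n}\sup_{\cD}\big(\E R(f_n)-R^*\big)=1 .
\]

The leading term does not depend on the class. It comes from a sharp threshold (Theorem~\ref{thm:lil}). If $1/2-R^*\ge(1+\eta)\lambda_n$, an ordered learner attains the usual rate $\sqrt{d/n}$. If $1/2-R^*=(1-\eta)\lambda_n$, then for infinitely many $n$ it may gain essentially nothing over a coin flip.

\section{Related Work}\label{sec:related}
\subsection{Active Learning}
\textbf{Upper bounds} Agnostic active learning by hypothesis pruning goes back to \citet{bbl}, and \citet{bdl} extend it to bounded losses. \citet{hy} give minimax bounds for the standard noise models. \citet{hanneke25} obtains the optimal leading term of the agnostic label complexity for every VC class. These results do not constrain individual updates. The algorithms behind them can serve as our teacher.

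\textbf{Lower bounds} The bounds $\log(1/\epsilon)$, $\nu^2/\epsilon^2$ and the Tsybakov analogue that we compare against are classical \citep{kmt,kaariainen,cn,hy}. We recall their short proofs in the form we need.

\subsection{Machine Teaching}
\citet{liu} and \citet{dhpz} study a teacher who knows the target but not the learner's model. In \citet{cao}, the teacher is itself a black box and is assumed to be close to the optimal hypothesis. We borrow three ingredients from that paper: querying in proportion to the disagreement between teacher and learner, letting this disagreement set the slack of a comparison, and forming convex combinations of the two. We use none of its theorems.

\subsection{Monotone Learning}
\textbf{Monotone learning curves} A passive learner is \emph{monotone} if $\E R(f_n)$ is non-increasing for every distribution \citep{dgl,vml}. \citet{pestov} constructs a Bayes-consistent monotone rule. \citet{bousquet} make any passive classifier monotone, at an additive cost of $O(\sqrt{\log n/n})$ in error. This is the closest earlier result, and the idea of keeping a decreasing weight on a blind guess is theirs. An additive cost of that size would erase the advantage of active learning. \citet{mhammedi} obtains monotonicity with high probability, with fast passive rates. Eq.~\eqref{eq:ordered} implies monotonicity and is strictly stronger, as Section~\ref{sec:ordered} explains.

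\textbf{Conditional improvement} For a fixed finite set of actions, essentially the requirement \eqref{eq:ordered} is known as absolute expediency \citep{lt,bms}. We know of no minimax rates under it for VC classes, or any label complexity bounds. Our comparison uses the conditional rejection probability of a test, a device from sequential analysis \citep{ms,kvm}. Spending a reserve on tests resembles alpha-investing \citep{fs}. Our lower bound is in the spirit of the one by \citet{farrell} for testing the sign of a mean.

\section{Error Disagreement-based Betting}\label{sec:bet}
This section shows what order rules out and gives the basic move that it allows.

\subsection{Ordered Learners}\label{sec:ordered}
\begin{definition}
A step of a learner is \emph{ordered} if it satisfies the inequality in Eq.~\eqref{eq:ordered} for every $\cD$. A learner is ordered if all its steps are.
\end{definition}
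By optional stopping, a learner is ordered exactly when $\E R(f_{N'})\le\E R(f_N)$ for every $\cD$ and all bounded stopping times $N\le N'$.

In binary classification, let $\cD_b$ put all its mass on one point $x_0$, with $\E y=b$. Put $V_n=f_n(+1|x_0)$.

\begin{proposition}\label{prop:mart}
For every ordered learner, $(V_n)$ is a martingale under $\cD_0$. In particular, once $V_n\in\{0,1\}$, it almost surely never changes again under any $\cD_b$.
\end{proposition}

So an ordered learner that announces a single classifier cannot learn even one noisy point. This excludes IWAL. It also excludes majority vote at $x_0$, although majority vote is monotone. An ordered learner has to work with mixtures, and it cannot discard a prediction that it may need later.

\subsection{Learning Algorithm}
A \emph{bet} from $p\in\cC$ to $q\in\cC$ has a length $m\ge0$, a floor $\gamma\in(0,1]$, and a level $\alpha\in(0,1/2]$ with $p\ge\alpha q$.

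\textbf{Query} For each $t=1,\dots,m$, draw fresh points and accept each with probability
\[
\pi(x)=\max\big\{\gamma,\ \max_y|\ell_p(x,y)-\ell_q(x,y)|\big\}.
\]
Request the label $y$ of the first accepted point $x$. Then draw a sign $\xi_t\in\{\pm1\}$ with mean $(\ell_p(x,y)-\ell_q(x,y))/\pi(x)$.

\textbf{Update} The bet is \emph{won} if $\xi_1+\dots+\xi_m>\sqrt{2m\log(1/\alpha)}$, and \emph{lost} otherwise. Let $v_t$ be the probability of winning given $\xi_1,\dots,\xi_t$, computed as if the remaining signs were independent and fair. After the $t$th label, the position is
\[
p_t=p+\mu_t(q-p),\qquad \mu_t=\frac{v_t-v_0}{1-v_0}.
\]

\subsection{Learning Guarantees}
\begin{lemma}\label{lem:bet}
For every bet and every $\cD$: 1) $-\alpha/(1-\alpha)\le\mu_t\le1$ and $p_t\in\cC$, and a won bet ends at $q$; 2) every step is ordered; 3) if $0\le b\le (R(p)-R(q))/(\cL(p,q)+\gamma)$, the bet is lost with probability at most $\alpha^{-1}e^{-mb^2/4}$.
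\end{lemma}

Bets alone already give an ordered version of the guarantee of \citet{bousquet}, for fixed $K$.

\begin{proposition}\label{prop:simple}
Let $g_j$ be the output of any learner that uses at most $2^j$ labels, for $j\ge1$. There is an ordered learner with $\E R(f_n)\le\E R(g_j)+C\sqrt{2^{-j}\log(K2^j)}$ for all $\cD$, all $j$ and all $n\ge2^{j+2}$.
\end{proposition}

Hence an ordered Bayes-consistent rule exists whenever any Bayes-consistent rule does. A single bet is wasteful, however. A learner with excess error $\epsilon$ can afford a reserve of only about $\epsilon$. This forces a level of about $\epsilon/K$, which multiplies the cost of the comparison by $\log(K/\epsilon)$. The next section removes this factor.

\section{Black-box Teaching}\label{sec:teach}
\subsection{Teaching Assumption}
\begin{assumption}\label{ass}
Every $\cD\in\cP$ has $R(u)-R^*\ge\Delta_0>0$. For each $\epsilon\in(0,1/2]$, a teacher $\cT(\epsilon)$ returns some $g\in\cC$ after at most $\Lambda(\epsilon)$ labels, on every distribution. The function $\Lambda$ is finite and non-increasing, and $\E\,\cE(g)\le\epsilon$ for all $\cD\in\cP$.
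\end{assumption}
The teacher may be tuned to $\epsilon$, and it need not be monotone in any sense.

\subsection{Teaching Model}
\textbf{Teacher}: it runs on its own labels and hands over a teaching hypothesis $g$. The learner does not move during this time.

\textbf{Learner}: it can evaluate $g$, and it tries to reach $g$ through a sequence of bets.

\textbf{The ladder} The inputs are the current hypothesis $f$, the teaching hypothesis $g$, an integer $m\ge1$, and numbers $\Gamma>0$, $\bar\rho>0$ and $\gamma,w\in(0,1/2]$. We require $\Gamma+\gamma\le1$ and $f\ge(\Gamma+\gamma)u$. Here $\Gamma$ is the reserve to keep and $\gamma$ is the reserve to spend. Define $h\in\cC$ by
\begin{equation}\label{eq:h}
f=\Gamma u+(1-\Gamma)\big[\gamma u+(1-\gamma)h\big],
\end{equation}
and put
\[
p(a,s)=(1-\gamma)\big[ag+(1-a)h\big]+\gamma\big[sg+(1-s)u\big].
\]
Let $k\ge0$ be the least integer with $8^{-k}w\bar\rho\le\gamma$. For $0\le i\le k$, let $q_i=p(8^{-i}w,\ \tfrac12+2^{-i-1})$. The ladder plays the bets
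\[
p(0,0)\longrightarrow q_k\longrightarrow q_{k-1}\longrightarrow\cdots\longrightarrow q_0\longrightarrow p(1,1)=g
\]
and stops at the first loss. All bets have floor $\gamma$. Their levels and lengths are as follows.
\begin{center}
\begin{tabular}{lcc}
Bet & Level & Length\\\hline
first, $p(0,0)\to q_k$ & $\gamma/K$ & $m$\\
middle, $q_i\to q_{i-1}$ & $1/8$ & $\lfloor2^{-i}m\rfloor$\\
last, $q_0\to g$ & $w$ & $m$
\end{tabular}
\end{center}
When the current bet is at position $p$, the learner announces $\Gamma u+(1-\Gamma)p$. The ladder uses at most $3m$ labels, and we pad it to exactly $3m$ with ignored labels. We write $f^+$ for its final announcement, and
\[
G=R(h)-R(g),\qquad \Delta=R(u)-R(g).
\]

The gain $G$ over the old hypothesis may be hard to detect, while the gain $\Delta$ over the blind guess is easy to detect. Every bet but the last contains some of both. The first bet has the very small level $\gamma/K$, but its signal is of order $\Delta$.

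\begin{lemma}\label{lem:ladder}
For every $\cD$, the following hold.

1) All bets of the ladder are valid and all its steps are ordered. Every announcement $f'$ satisfies $f'\ge\Gamma u$ and
\begin{equation}\label{eq:path}
R(f')\le\max\{R(g),R(h)\}+(\Gamma+2\gamma)\Delta_+ .
\end{equation}
2) If $G\ge0$, $\Delta>0$ and $\bar\rho\ge\cL(g,h)+\gamma$, then
\begin{equation}\label{eq:ladder}
\begin{split}
\E\big(R(f^+)-R(g)\big)_+\le{}&\Gamma\Delta
+\frac{2K(G+\gamma\Delta)}{\gamma}\exp\Big(-\frac m{144}\Big(\Delta+\frac{8^{-k}wG}{\gamma}\Big)^2\Big)\\
&+\frac{Cw\bar\rho^2}{m\gamma\Delta}+\frac Gw\exp\Big(-\frac{mG^2}{64\bar\rho^2}\Big).
\end{split}
\end{equation}
\end{lemma}

\subsection{Teaching Preserves Label Complexity}
\textbf{Using the disagreement feedback} Let $\epsilon\le1/2$ and $f\ge2\epsilon u$. The procedure $\textsc{Teach}(f,g,\epsilon,m)$ sets $\Gamma=\gamma=\epsilon$ and forms $h$ by Eq.~\eqref{eq:h}. It computes the empirical value $\widehat\rho$ of $\cL(g,h)$ on $\lceil\epsilon^{-2}\log(2/\epsilon)\rceil$ fresh unlabeled points. It then runs the ladder with
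\[
\bar\rho=\widehat\rho+2\epsilon,\qquad w=\min\{1/2,\ m\epsilon^2/\bar\rho^2\}.
\]

\begin{lemma}\label{lem:teach}
Suppose that $\Delta>0$, $G\ge\epsilon$, and
\begin{equation}\label{eq:enough}
m\ge\frac{432}{\Delta^2}\log\frac K\epsilon,\qquad
m\ge192\Big(3+\frac{\cL(g,h)}G\Big)^2\log\frac{eG}\epsilon .
\end{equation}
Then $\textsc{Teach}(f,g,\epsilon,m)$ satisfies $\E(R(f^+)-R(g))_+\le C\epsilon/\Delta$.
\end{lemma}
The logarithm in the second condition is a constant when $G$ is of order $\epsilon$, which is the case where $g$ and $h$ are hardest to compare.

\textbf{Learning guarantees} Let $m(\epsilon)$ be the least power of two that is at least
\[
M(\epsilon)=\Lambda(\epsilon)+1728\big(\Psi(\epsilon)+\Delta_0^{-2}\log(K/\epsilon)\big).
\]

\begin{algorithm}[ht]
\caption{Ordered learning from a black-box teacher}\label{alg:main}
\begin{algorithmic}[1]
\STATE $f\gets u$
\FOR{each $\epsilon=\frac12,\frac14,\frac18,\dots$ with $m(\epsilon/2)>m(\epsilon)$}
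\STATE $g\gets\cT(\epsilon)$, run on fresh data and padded to $m(\epsilon)$ labels
\STATE $f\gets\textsc{Teach}(f,g,\epsilon,m(\epsilon))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} is ordered. For every $\cD\in\cP$, every $\epsilon\in(0,1/2]$ and every $n\ge16M(\epsilon)$, it satisfies $\E\,\cE(f_n)\le C\epsilon/\Delta_0$.
\end{theorem}

This is Main Theorem 0.1. We apply it to two families in binary classification.
\begin{itemize}
\item The \emph{agnostic} family with parameter $\nu\in[0,1/2)$ contains all $\cD$ with $R^*\le\nu$. The case $\nu=0$ is the realizable case.
\item The \emph{Tsybakov} family with parameters $B\ge2$ and $\beta\in(0,1]$ contains all $\cD$ that have a Bayes classifier $h^*\in\cH$ with $\cL(f,h^*)\le B\,\cE(f)^\beta$ for all $f\in\cC$. The case $\beta=1$ is Massart noise.
\end{itemize}
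Let $\Lambda^*(\epsilon)$ be the least number of labels with which any active learner, ordered or not, attains $\E\,\cE\le\epsilon$ on the family.

\begin{corollary}\label{cor:minimax}
Let $\cH$ be an infinite class of finite VC dimension, and let $\cP$ be one of these families. There is one ordered learner such that
\[
\sup_{\cD\in\cP}\E\,\cE(f_n)\le A\epsilon\qquad\text{for all $\epsilon\le1/100$ and all $n\ge A\Lambda^*(\epsilon)$.}
\]
The constant $A$ depends only on a lower bound for $1/2-\nu$, or only on $(B,\beta)$. It does not depend on $\cH$.
\end{corollary}
Since ordered learners are monotone, this also gives monotone active learners with optimal label complexity. To our knowledge, even that was not known.

\section{Self-improvement of Teaching}\label{sec:self}
Algorithm~\ref{alg:main} spends its reserve on a schedule computed from $\cP$ and $\Lambda$. We now let the teacher estimate its own quality, and we spend the reserve only when the estimate sets a new record. This section concerns binary classification.

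\textbf{Unknown noise level} Let $g^{(m)}$ be the output of an arbitrary active learner with a budget of $m$ labels. Start with $f=u$ and $\Gamma=1$. At stage $j\ge1$, put $m_j=2^j$ and obtain $g_j=g^{(m_j)}$. Compute its error $\widehat R_j$ on $m_j$ fresh labeled examples, and set
\[
\epsilon_j=128\big(\widehat R_j+m_j^{-1/2}\big)\big/\sqrt{m_j}.
\]
If $\epsilon_j\le\Gamma/2$, replace $f$ by $\textsc{Teach}(f,g_j,\epsilon_j,m_j)$ and set $\Gamma=\epsilon_j$. Pad the stage to $5m_j$ labels.

\begin{theorem}\label{thm:adaptive}
This learner is ordered. For every $\Delta_0>0$, every $\cD$ with $R^*\le1/2-\Delta_0$, and every $n\ge1$,
\[
\E R(f_n)-R^*\le C_{\Delta_0}\Big(\max_{n/640\le m\le n}\E\,\cE(g^{(m)})+\frac{R^*}{\sqrt n}+\frac1n\Big).
\]
\end{theorem}
The learner knows nothing about $\cD$ or about the teacher's rate. The price is the term $1/n$. In the worst case, this term is unavoidable for classes with infinite star number, such as halfspaces in the plane \citep{hy}.

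\textbf{Unknown advantage over chance} Put $\Delta^*=1/2-R^*$. When $\Delta^*$ may be arbitrarily small, noise alone can set records and use up the reserve. Algorithm~\ref{alg:record} uses empirical risk minimization as the teacher and watches its normalized advantage over chance. It maintains $f\ge u/T$.

\begin{algorithm}[ht]
\caption{Self-improvement at records, with a parameter $\tau\in(0,1/10]$}\label{alg:record}
\begin{algorithmic}[1]
\STATE $f\gets u$, \ $T\gets1$
\FOR{$j=1,2,\dots$}
\STATE extend the teacher's i.i.d.\ labeled sample to size $N_j=\lceil(1+\tau)^j\rceil$
\STATE $g_j\gets$ a minimizer over $\cH$ of the error $\widehat R_j(\cdot)$ on this sample
\STATE $Z_j\gets\sqrt{N_j}\,\big(1/2-\widehat R_j(g_j)\big)$, \ $m_j\gets\lceil\tau^2N_j\rceil$
\IF{$Z_j\ge(1+\tau)T$}
\STATE run the ladder from $f$ to $g_j$ with $m=m_j$, $\Gamma=1/Z_j$, $\gamma=\tau/Z_j$, $\bar\rho=2$, $w=1/2$
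\STATE $f\gets f^+$, \ $T\gets Z_j$
\ELSE
\STATE request and ignore $3m_j$ labels
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lil}
Let $\cH$ have VC dimension $1\le d<\infty$, and let $\eta\in(0,1)$.

1) For a suitable $\tau=\tau(\eta)$, Algorithm~\ref{alg:record} is ordered and always has $\E R(f_n)\le1/2$. For every $n\ge3$ and every $\cD$ with $\Delta^*\ge(1+\eta)\lambda_n$,
\[
\E R(f_n)-R^*\le C_\eta\sqrt{d/n}.
\]
2) For every ordered learner, there is an infinite sequence of $n$, and for each of them a distribution with $\Delta^*=(1-\eta)\lambda_n$, along which $\E R(f_n)\ge1/2-o(\lambda_n)$.
\end{theorem}
Part 1 bounds the worst-case excess error by $\max\{(1+\eta)\lambda_n,\ C_\eta\sqrt{d/n}\}$. Part 2 shows that it is at least $(1-\eta-o(1))\lambda_n$ infinitely often. Letting $\eta\to0$ proves Main Theorem 0.2.

\section{Conclusion}\label{sec:conclusion}
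Negative updates, in the sense of conditional expectation, can be removed from active learning. In the standard noise models this costs only constant factors. Over all distributions it costs an iterated logarithm, whose constant we have determined. We have not optimized the other constants. Our exponential rates use knowledge of the noise model, and it remains open whether one ordered learner can attain them while adapting to an unknown noise level at constant cost.

\appendix
\section{Proof}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:mart}]
Under $\cD_b$, the requested labels $y_1,y_2,\dots$ are i.i.d.\ with mean $b$, and
\begin{equation}\label{eq:onepoint}
R(f_n)=\tfrac12-b\big(V_n-\tfrac12\big).
\end{equation}
The law of the history $\cO_n$ under $\cD_b$ has density $L_n=\prod_{i\le n}(1+by_i)$ with respect to its law under $\cD_0$. For an event $F\in\cO_n$, the function
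\[
b\longmapsto\E_b[(V_{n+1}-V_n)\mathbf 1_F]=\E_0[(V_{n+1}-V_n)\mathbf 1_FL_{n+1}]
\]
is a polynomial. By Eqs.~\eqref{eq:ordered} and~\eqref{eq:onepoint}, it is nonnegative for $b>0$ and nonpositive for $b<0$. It therefore vanishes at $0$, which is the martingale property. A martingale in $[0,1]$ is absorbed at the endpoints. This transfers to $\cD_b$ through the densities $L_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
A bet of length $0$ does not move, and all claims are trivial for it. Let $m\ge1$.

1) Hoeffding's inequality gives $v_0\le\alpha$, which yields the range of $\mu_t$. Since $p\ge\alpha q$,
\[
p_t=(1-\mu_t)p+\mu_tq\ge\big((1-\mu_t)\alpha+\mu_t\big)q\ge0.
\]
So $p_t\in\cC$. A win means $v_m=1$, and then $p_m=q$.

2) An accepted point has density $\pi/\E\pi$ with respect to the marginal of $\cD$. Given the past, each sign therefore has mean $b^*=(R(p)-R(q))/\E\pi$. The number $v_t$ is the average of the two possible values of $v_{t+1}$, and the event of winning is increasing in every sign. Hence $v_{t+1}-v_t=c_t\xi_{t+1}$, where $c_t\ge0$ is determined by the past. It follows that
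\[
\E[R(p_{t+1})-R(p_t)\mid\text{past}]=-\frac{c_t}{1-v_0}\cdot\frac{(R(p)-R(q))^2}{\E\pi}\le0 .
\]

3) Since $\E\pi\le\cL(p,q)+\gamma$, we have $b^*\ge b$. Put $b_0=\sqrt{2\log(1/\alpha)/m}$. By Hoeffding's inequality, the bet is lost with probability at most $\exp(-m(b-b_0)_+^2/2)$. The claim follows from $(b-b_0)_+^2\ge b^2/2-b_0^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
Start at $u$. Stage $j$ begins with $f\ge2^{1-j}u$. Write $f=2^{-j}u+(1-2^{-j})p$, so that $p\ge2^{-j}u$. Obtain $g_j$, padding to $2^j$ labels. Then bet from $p$ to $g_j$ with length $m=2^j$, floor $1$ and level $\alpha=2^{-j}/K$, leaving the part $2^{-j}u$ untouched. The stage ends by label $2^{j+2}$.

Put $G=R(p)-R(g_j)$. If $G\le0$, order gives $\E R(p_m)\le R(g_j)$. If $G>0$, a lost bet ends with error at most $R(g_j)+2G$. Lemma~\ref{lem:bet} with $b=G/2$ then gives
\[
\E R(p_m)-R(g_j)\le2G\min\{1,\alpha^{-1}e^{-mG^2/16}\}\le C\sqrt{\log(1/\alpha)/m}.
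\]
The untouched part adds at most $2^{-j}$, and later steps do not increase the expected error.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
1) The first bet is valid because $p(0,0)\ge\gamma u\ge(\gamma/K)q_k$. For a middle bet, each of the coefficients $a,1-a,s,1-s$ of $q_i$ is at least $1/8$ of the same coefficient of $q_{i-1}$. For the last bet, $q_0\ge wg$. Lemma~\ref{lem:bet} now shows that the steps are ordered and that $f'\ge\Gamma u$.

Every position has the form $p(a,s)$ with $a,s\le1$. In the first bet $\mu_t\ge-\gamma/(K-\gamma)\ge-\gamma$, so $a,s\ge-\gamma$. In a middle bet $\mu_t\ge-1/7$, so $a,s\ge0$. In the last bet $\mu_t\ge-w/(1-w)$, so $a\ge0$ and $s=1$. Moreover,
\begin{equation}\label{eq:affine}
R(p(a,s))-R(g)=(1-a)(1-\gamma)G+(1-s)\gamma\Delta\le G_++2\gamma\Delta_+ .
\end{equation}
The announcement $f'$ at position $p$ has $R(f')-R(g)=\Gamma\Delta+(1-\Gamma)(R(p)-R(g))$. This proves Eq.~\eqref{eq:path}.

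2) Put $S=G+\gamma\Delta$. By Eq.~\eqref{eq:affine}, the final value of $R(p)-R(g)$ is nonnegative. It is $0$ if all bets are won, at most $G$ if the last bet is lost, and at most $2S$ otherwise. We bound the probability of losing each bet by Lemma~\ref{lem:bet}, using $1-\gamma\ge1/2$ and
\[
\cL\big(p(a,s),p(a',s')\big)\le|a-a'|\,\cL(g,h)+|s-s'|\,\gamma .
\]

\emph{First bet.} The error falls by at least $(8^{-k}wG+\gamma\Delta)/2$ between its endpoints. The disagreement plus the floor is at most $3\gamma$. So we may take $b=(\Delta+8^{-k}wG/\gamma)/6$. Multiplying the probability of a loss by $2S$ gives the second term of Eq.~\eqref{eq:ladder}.

\emph{Middle bets.} Let $1\le i\le k$. The error falls by at least $\frac12 8^{-i}(wG+4^i\gamma\Delta)$ from $q_i$ to $q_{i-1}$. By the minimality of $k$, we have $\gamma<8\cdot8^{-i}w\bar\rho$. So the disagreement plus the floor is at most $7\cdot8^{-i}w\bar\rho+\frac54\gamma\le17\cdot8^{-i}w\bar\rho$. We may take
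\[
b=\frac{wG+4^i\gamma\Delta}{34\,w\bar\rho},\qquad\text{and then}\qquad b^2\ge\frac{4^i\gamma\Delta\,S}{34^2\,w\bar\rho^2},
\]
because the numerator of $b$ is at least $4^i\gamma\Delta$ and at least $wS$. Since $b\le1$, the probability of a loss is at most
\[
8e^{1/4}\exp(-2^{-i}mb^2/4)\le\frac{16\cdot2^i}{mb^2}\le 2^{-i}\,\frac{16\cdot34^2\,w\bar\rho^2}{m\gamma\Delta S}.
\]
Summing over $i$ and multiplying by $2S$ gives the third term.

\emph{Last bet.} The error falls by $(1-w)(1-\gamma)G\ge G/4$, and the disagreement plus the floor is at most $\bar\rho$. Taking $b=G/(4\bar\rho)$ and multiplying by $G$ gives the fourth term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:teach}]
By Hoeffding's inequality, $|\widehat\rho-\cL(g,h)|>\epsilon$ has probability at most $\epsilon$. This event contributes at most $\epsilon$. Outside it, $\cL(g,h)+\epsilon\le\bar\rho\le\cL(g,h)+3G$, and we bound the four terms of Eq.~\eqref{eq:ladder}.

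The first is at most $\epsilon$. By Eq.~\eqref{eq:enough}, the second is at most $(4K/\epsilon)(\epsilon/K)^3\le\epsilon$. By the choice of $w$, the third is at most $C\epsilon/\Delta$. For the fourth, put $Q=mG^2/\bar\rho^2$. Eq.~\eqref{eq:enough} gives $Q\ge192\log(eG/\epsilon)$. Hence $1/w=\max\{2,(G/\epsilon)^2/Q\}\le2(G/\epsilon)^2$, and
\[
\frac Gwe^{-Q/64}\le2G\Big(\frac G\epsilon\Big)^2\Big(\frac\epsilon{eG}\Big)^3\le\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call one pass through the loop a stage. A stage with accuracy $\epsilon$ leaves $f\ge\epsilon u$, and the next accuracy is at most $\epsilon/2$. So every call to \textsc{Teach} is valid, on every distribution. The learner moves only inside ladders, and is therefore ordered.

Fix $\cD\in\cP$. Consider a stage with accuracy $\epsilon$, and condition on everything before its call to \textsc{Teach}. We claim that
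\begin{equation}\label{eq:stage}
\E\,\cE(f^+)\le C(\cE(g)+\epsilon)/\Delta_0 .
\end{equation}
If $\cE(g)\ge\Delta_0/2$, this holds because $\cE\le1$. If $G\le\cE(g)+\epsilon$, then Eq.~\eqref{eq:path} gives $\cE(f^+)\le2\cE(g)+4\epsilon$.

In the remaining case, $\Delta\ge\Delta_0/2$ and $G>\cE(g)+\epsilon$. Put $r=\min\{2G,1\}\in[G,2G]$. Both $g$ and $h$ have excess error at most $r$, so $\cL(g,h)\le\diam(r)$. Hence
\[
192\Big(3+\frac{\cL(g,h)}G\Big)^2\log\frac{eG}\epsilon\le1728\Big(1+\frac{\diam(r)}r\Big)^2\log\frac{er}\epsilon\le1728\,\Psi(\epsilon).
\]
Thus $m(\epsilon)$ satisfies both conditions in Eq.~\eqref{eq:enough}, and Lemma~\ref{lem:teach} proves Eq.~\eqref{eq:stage}. Averaging over $g$ shows that the stage ends with expected excess error at most $C\epsilon/\Delta_0$.

Now let $\epsilon\in(0,1/2]$ be arbitrary, and let $\epsilon_1<2\epsilon$ be the least power of two that is at least $\epsilon$. The function $m(\cdot)$ is non-increasing and tends to infinity at $0$. So there is a least power of two $\epsilon_2\le\epsilon_1$ with $m(\epsilon_2)=m(\epsilon_1)$, and it is the accuracy of a stage. A stage with accuracy $\epsilon'$ uses exactly $4m(\epsilon')$ labels, and different stages use different powers of two. The stage for $\epsilon_2$ therefore ends by label $8m(\epsilon_1)\le16M(\epsilon)$.

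For $n\ge16M(\epsilon)$, let $f$ be the output of the last completed stage. Its accuracy is below $2\epsilon$, so $\E\,\cE(f)\le C\epsilon/\Delta_0$. Let $\epsilon'<2\epsilon$, $g$ and $h$ belong to the next stage. Eq.~\eqref{eq:h} gives $R(h)\le R(f)+2\epsilon'$. Then Eq.~\eqref{eq:path} gives $\cE(f_n)\le\cE(f)+\cE(g)+5\epsilon'$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Apply Theorem~\ref{thm:main} with an optimal teacher. It suffices to find $\Delta_0$ and to bound $\Psi(\epsilon)+\log(2/\epsilon)$ by a multiple of $\Lambda^*(\epsilon)$.

\emph{Upper bounds on $\Psi$.} In the agnostic family, $\Delta_0=1/2-\nu$. The 0--1 loss satisfies
\begin{equation}\label{eq:triangle}
\cL(f,f')\le R(f)+R(f').
\end{equation}
So $\diam(r)\le2\nu+2r$ and $\Psi(\epsilon)\le8\nu^2/\epsilon^2+18\log(e/\epsilon)$.

In the Tsybakov family, $\cL(u,h^*)=1/2$ allows $\Delta_0=(2B)^{-1/\beta}$. Also $\diam(r)\le2Br^\beta$. So $\Psi(\epsilon)\le C_B\log(e/\epsilon)$ if $\beta=1$, and $\Psi(\epsilon)\le C_{B,\beta}\,\epsilon^{2\beta-2}$ if $\beta<1$.

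\emph{The logarithmic lower bound.} Let $N=\lfloor1/(5\epsilon)\rfloor$. Take $N+1$ distinct members of $\cH$ and at most $N$ points that separate them. Use the uniform marginal on these points, with noiseless labels given by one of the $N+1$ hypotheses. These distributions lie in every family. Excess error below $1/(2N)$ identifies the target. By Markov's inequality, a learner with $\E\,\cE\le\epsilon$ does this with probability at least $3/5$. For fixed unlabeled data and internal randomness, $n$ labels allow at most $2^n$ outputs. So $2^n\ge\frac35(N+1)$, and $\Lambda^*(\epsilon)\ge\log_2(1/(9\epsilon))$.

\emph{The polynomial lower bounds.} Some two members of $\cH$ disagree at a point $x_0$ and agree at a point $x_1$. Give $x_0$ mass $\rho$ and label mean $\pm b$, where $\rho b=5\epsilon$ and $b\le1/2$. Give $x_1$ the remaining mass and the agreed label. One label contributes at most $4b^2$ to the Kullback--Leibler divergence between the two signs. If $n\le1/(8b^2)$, Pinsker's inequality gives $\E\,\cE\ge\rho b/4>\epsilon$ for one sign. So $\Lambda^*(\epsilon)\ge1/(8b^2)$ for any family that contains both distributions.

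For the agnostic family with $\nu>0$, take $\rho=\nu$. For the Tsybakov family, take $\rho=(5\epsilon)^\beta$. If $f$ departs from $h^*$ with probabilities $t$ at $x_0$ and $t'$ at $x_1$, then
\[
\cL(f,h^*)=\rho t+(1-\rho)t'\le(\rho bt)^\beta+(1-\rho)t'\le2\,\cE(f)^\beta,
\]
as required. This gives $\Lambda^*(\epsilon)\ge c\nu^2/\epsilon^2$ and $\Lambda^*(\epsilon)\ge c\,\epsilon^{2\beta-2}$, respectively. If the required $b$ exceeds $1/2$, these quantities are bounded by a constant, and the logarithmic bound suffices.
\end{proof}

\textbf{Conditioning on the teacher's data.} For both learners of Section~\ref{sec:self}, we may draw the data for $g_j$ and $\widehat R_j$ from one stream and all other data from an independent stream. Let $\E'$ denote expectation given the first stream and the teacher's internal randomness. This conditioning fixes each $g_j$ and the set of stages that run a ladder, and Lemmas~\ref{lem:bet}, \ref{lem:ladder} and~\ref{lem:teach} still apply. In particular,
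\begin{equation}\label{eq:cond}
\E'R(f_n)\ \text{ is non-increasing in $n$ and at most }1/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The invariant $f\ge\Gamma u$ makes every call to \textsc{Teach} valid, so the learner is ordered. We may assume that $n$ exceeds a constant depending on $\Delta_0$. Let $J$ be the last stage completed by label $n$, so that $n/20<m_J\le n$.

After stage $J$ we have $\Gamma<2\epsilon_J\le512/\sqrt{m_J}<1$. So there is a last stage $i\le J$ that called \textsc{Teach}, and $\epsilon_i<2\epsilon_J$. Since $\epsilon_i\ge128/m_i$, this forces $m_i\ge\sqrt{m_J}/4$.

Put $A_j=R(g_j)+m_j^{-1/2}$. By Bernstein's inequality, $|\widehat R_j-R(g_j)|>A_j/2$ has probability at most $2e^{-c\sqrt{m_j}}$. So, outside an event of probability at most $C/n$,
\[
64A_j/\sqrt{m_j}\le\epsilon_j\le256A_j/\sqrt{m_j}\qquad\text{for all $j\le J$ with }m_j\ge\sqrt{m_J}/4 .
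\]
Assume this holds. Then $A_i\le8A_J\sqrt{m_i/m_J}$. If $i\le J-6$, it follows that $R(g_i)\le R(g_J)$. So in all cases
\[
\cE(g_i)\le\Sigma:=\sum_{j=J-5}^J\cE(g_j).
\]

If $\cE(g_i)\ge\Delta_0/2$, then $\E'R(f_n)-R^*\le1\le2\Sigma/\Delta_0$. Otherwise, stage $i$ has $\Delta\ge\Delta_0/2$. If $G<\epsilon_i$ at that stage, Eq.~\eqref{eq:path} gives $R(f^+)\le R(g_i)+4\epsilon_i$. If $G\ge\epsilon_i$, then Eq.~\eqref{eq:triangle} gives $\cL(g_i,h)\le2R(g_i)+G$. The second requirement in Eq.~\eqref{eq:enough} is then at most
\[
192\big(32\log(e/\epsilon_i)+8R(g_i)^2/\epsilon_i^2\big)\le6144\log(em_i)+m_i/2 .
\]
Since $m_i\ge\sqrt{m_J}/4$ is large and $\epsilon_i\ge1/m_i$, both requirements hold. By Lemma~\ref{lem:teach} and Eq.~\eqref{eq:cond},
\[
\E'R(f_n)-R^*\le\Sigma+\frac{C\epsilon_i}{\Delta_0},\qquad\text{where}\quad
\epsilon_i<2\epsilon_J\le512\Big(\frac{R^*+\Sigma}{\sqrt{m_J}}+\frac1{m_J}\Big).
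\]
Take expectations and use $m_{J-5}>n/640$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lil}, part 1]
Whenever a ladder is run, $\Gamma+\gamma=(1+\tau)/Z_j\le1/T\le1$ and $\gamma\le\tau$. So the ladder is valid and preserves $f\ge u/T$. The learner is ordered, and Eq.~\eqref{eq:cond} holds. Choose $\tau\le1/10$ with $\sqrt{1+5\tau}/(1-5\tau)\le1+\eta$. We may assume that $n$ exceeds a constant depending on $\tau$.

Stage $j$ ends at label $N_j+3\sum_{i\le j}m_i=(1+3\tau(1+\tau)+o(1))N_j$. Let $J$ be the last stage completed by label $n$, and put $N=N_J$. Then $n/(1+5\tau)\le N\le n$ and $J\le C_\tau\log n$. Put $\zeta=\sqrt N\Delta^*$. The assumption on $\Delta^*$ gives
\begin{equation}\label{eq:zeta}
2(1-5\tau)^2\zeta^2\ge\log\log n .
\end{equation}

Let $U_j=\sqrt{N_j}\sup_{h'\in\cH}|\widehat R_j(h')-R(h')|$. Then
\[
|Z_j-\sqrt{N_j}\Delta^*|\le U_j,\qquad 0\le R(g_j)-R^*\le2U_j/\sqrt{N_j}.
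\]
The VC inequality gives $\E U_j\le C_0\sqrt d$ for an absolute constant $C_0\ge1$ \citep[Theorem~8.3.23]{vershynin}. The bounded differences inequality \citep{mcdiarmid} gives $\Prob(U_j>C_0\sqrt d+t)\le e^{-2t^2}$ for $t\ge0$. If $\zeta<8C_0\sqrt d/\tau$, then $\E R(f_n)-R^*\le\Delta^*\le C_\tau\sqrt{d/n}$ and we are done. So assume that $C_0\sqrt d\le\tau\zeta/8$.

\emph{Step 1: a late stage runs a ladder.} Call a stage $j\le J$ \emph{late} if $N_j\ge\tau^2N$, and \emph{early} otherwise. There are at most $C_\tau$ late stages. Let $F$ be the event that $U_j\le(1-3\tau)\zeta$ at all early stages and $U_j\le\tau\zeta/4$ at all late stages. By Eq.~\eqref{eq:zeta},
\[
\Prob(F^c)\le Je^{-2(1-4\tau)^2\zeta^2}+C_\tau e^{-\tau^2\zeta^2/32}\le C_\tau e^{-c_\tau\zeta^2}.
\]
The event $F$ depends only on the teacher's data. By Eq.~\eqref{eq:cond}, its complement contributes at most $\Delta^*\Prob(F^c)=\zeta\,\Prob(F^c)/\sqrt N\le C_\tau/\sqrt N$ to $\E R(f_n)-R^*$.

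On $F$, every early stage has $Z_j\le(1-2\tau)\zeta$. Since $\zeta\ge80$, we have $T\le(1-2\tau)\zeta$ after the early stages. On the other hand,
\[
Z_J\ge(1-\tau/4)\zeta\ge(1+\tau)(1-2\tau)\zeta.
\]
So some late stage $j$ runs a ladder.

\emph{Step 2: that ladder costs $C_\tau/\sqrt N$.} On $F$, this stage has $\tau\zeta/2\le Z_j\le2\zeta$ and $\Delta^*/2\le\Delta\le\Delta^*$. Consequently,
\[
\Gamma\Delta\le\frac2{\tau\sqrt N},\qquad\gamma\Delta\ge\frac\tau{4\sqrt N},\qquad m\ge\tau^4N .
\]
Condition also on everything before the ladder. If $G<0$, Eq.~\eqref{eq:path} gives $R(f^+)\le R(g_j)+2\Gamma\Delta$.

If $G\ge0$, we use Eq.~\eqref{eq:ladder}. Its first and third terms are at most $C_\tau/\sqrt N$. Its fourth term is $8Ge^{-mG^2/256}\le C/\sqrt m$. For the second term, $w\bar\rho=1>\gamma$ implies $k\ge1$ and $8^{-k}w/\gamma>1/16$. Also $1/\gamma\le4\sqrt N\Delta/\tau$. The second term is therefore at most
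\[
\frac{16\sqrt N}\tau(G+\Delta)^2e^{-cm(G+\Delta)^2}\le\frac{C\sqrt N}{\tau m}\le\frac{C_\tau}{\sqrt N}.
\]
By Eq.~\eqref{eq:cond}, we obtain $\E'R(f_n)\le R(g_j)+C_\tau/\sqrt N$ on $F$. Altogether,
\[
\E R(f_n)-R^*\le\sum_{j\text{ late}}\frac{2\,\E U_j}{\sqrt{N_j}}+\frac{C_\tau}{\sqrt N}\le C_\tau\sqrt{d/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lil}, part 2]
Choose $x_0$ where two members of $\cH$ disagree. Then $\cD_b$ has $\Delta^*=|b|/2$. Put $X_j=V_{j!}-V_{(j-1)!}$. By Proposition~\ref{prop:mart}, these increments are orthogonal under $\cD_0$, so $\sum_j\E_0X_j^2\le1$. Hence $\E_0X_j^2\le1/j$ for infinitely many $j$. Let $j\to\infty$ along these indices, and put
\[
n=j!,\qquad n'=(j-1)!,\qquad b=\pm2(1-\eta)\lambda_n,\qquad W=(\log n)^{1-\eta}.
\]

Under $\cD_b$, the variable $\log L_n=\sum_{i\le n}\log(1+by_i)$ has mean
\[
(1+o(1))\,nb^2/2=(1+o(1))(1-\eta)^2\log\log n
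\]
and variance $O(nb^2)=O(\log\log n)$. Chebyshev's inequality gives $\Prob_b(L_n>W)\to0$. Since $\log n\le j\log j$, we also have $W/j\to0$. Therefore
\[
\E_b|X_j|\le\Prob_b(L_n>W)+\big(\E_0[L_nX_j^2\mathbf 1\{L_n\le W\}]\big)^{1/2}\le o(1)+\sqrt{W/j}=o(1).
\]

The Kullback--Leibler divergence from the law of $\cO_{n'}$ under $\cD_b$ to its law under $\cD_0$ is at most $n'b^2\le2(\log\log n)/j=o(1)$. By Pinsker's inequality, $\E_bV_{n'}=\E_0V_{n'}+o(1)$. Thus $\E_bV_n=\E_0V_{n'}+o(1)$ for both signs of $b$. Choose the sign for which $b\,(\E_0V_{n'}-1/2)\le0$. Eq.~\eqref{eq:onepoint} then gives $\E_bR(f_n)\ge1/2-o(\lambda_n)$.
\end{proof}

\end{document}
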